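# A self-adaptive inertial algorithm for time-dependent split variational inequalities can diverge at every instant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Canh Hai recently proved strong convergence of a self-adaptive inertial algorithm for split variational inequalities. For time-dependent traffic networks this gives convergence in $L^2$. We show that the conclusion cannot be strengthened to convergence at almost every instant. We consider anchoring weights of order $k^{-p}$, $0<p\le1$, with sufficiently small inertial tolerances and total relaxation uniformly below one. These conditions cover Le's default and two-phase parameters. For every $p<1$ we construct a two-city network with constant link costs, and a feasible starting flow, for which the iterates diverge at every instant. For $p\le1/2$ the example also satisfies a linear error bound. Both ranges are exact: almost everywhere convergence holds for $p>1/2$ under a linear error bound, and for $p=1$ if the costs are gradients and the transfer matrix is uniformly surjective.

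*Key words and phrases:* Split variational inequality; self-adaptive step size; almost everywhere convergence; traffic network equilibrium.

*2020 Mathematics Subject Classification:* 47J25; 49J40; 47H05; 90B20.

## 1. Introduction

Let $H_j=L^2([0,1];\mathbb R^{n_j})$ for $j=0,1$. Let $C_j\subseteq H_j$ be closed and convex, let $B_j:H_j\to H_j$ be monotone and Lipschitz continuous, and let $F:H_0\to H_1$ be bounded and linear. Put $F_0=I$ and $F_1=F$. The split variational inequality problem (SVIP) of Censor et al. [5] asks for $u\in H_0$ such that

$$F_ju\in C_j,\qquad \langle B_jF_ju,\;y-F_ju\rangle\ge0\quad\forall y\in C_j,\qquad j=0,1. \tag{1.1}$$

Its solution set is denoted by $\Gamma$. In the time-dependent traffic models of [6, 9, 12], $u(t)$ is the vector of route flows at time $t$, and constraints and costs act at each instant separately.

Censor et al. [5] treated co-coercive operators by the iteration

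$$x^{k+1}=U\big(x^k+\tau F^*(V-I)Fx^k\big), \tag{1.2}$$

where $U=P_{C_0}(I-\lambda B_0)$, $V=P_{C_1}(I-\lambda B_1)$, and $\lambda,\tau$ are fixed. When the data act pointwise, (1.2) is a family of independent finite-dimensional iterations. It therefore converges at almost every instant.

Self-adaptive step sizes, such as those of López et al. [10], avoid the use of $\|F\|$. Le [9] combined such steps with inertia and an anchor at the origin, and proved strong convergence to the minimum-norm solution. Besides the classical anchoring weight $\alpha_k=1/(k+1)$, he proposed a two-phase weight of order $k^{-p_2}$ with $p_2<1$.

In $L^2$, a self-adaptive step is a ratio of integrals over the whole horizon, so the instants are no longer independent. The traffic computations in [9] avoid this coupling by running the algorithm separately at each grid point. We study the algorithm on the $L^2$ problem itself, to which the theorem of [9] also applies, and ask whether the flow $x^k(t)$ converges at a given time $t$.

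The closest earlier results known to us belong to nonlinear ergodic theory. Krengel [8] constructed an order-preserving nonexpansive map whose Cesàro means fail to converge almost everywhere. Wittmann [13] proved a pointwise theorem for recursively defined averages of certain order-preserving maps. Those maps move values between points of the measure space. Here the data act pointwise, in the sense of the direct integrals of Bùi and Combettes [4], and the only coupling is through scalar step sizes. We know of no earlier pointwise analysis of such step sizes.

Suppose that $\alpha_k\asymp k^{-p}$ with $0<p\le1$, and that the inertial tolerance is $O(k^{-p'})$ with $p'>(1+p)/2$. We prove the following.

1. If $p<1$ and the total relaxation is uniformly below one, there are a two-city network with constant link costs and a feasible starting flow for which $x^k(t)$ diverges for **every** $t$. Its transfer matrix is uniformly surjective. If $p\le1/2$, its data are independent of time and satisfy a linear error bound (Theorem 4.1).
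2. Almost everywhere convergence holds if $p>1/2$ and a linear error bound is satisfied. It also holds if $p=1$, the costs are gradients and the transfer matrix is uniformly surjective (Theorem 3.2).
3. Consequently, under the relaxation condition, both thresholds are exact (Corollary 4.1). In particular, the two-phase weight of [9] loses a convergence property that the classical weight has.

Section 2 collects the tools. Section 3 recalls the algorithm and proves the positive results. Section 4 constructs the network, and Section 5 specializes the results to the parameters of [9].

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $a_+=\max\{a,0\}$. Throughout, $\Gamma\ne\emptyset$ and the data act pointwise:

- $C_j=\{y\in H_j: y(t)\in C_j(t)\text{ a.e.}\}$, where $C_j(\cdot)$ is measurable with nonempty closed convex values;
- $(B_jy)(t)=B_j(t,y(t))$, where $B_j(t,\cdot)$ is monotone and $L$-Lipschitz, and $B_j(\cdot,y)\in H_j$ for each $y\in\mathbb R^{n_j}$;
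- $(Fx)(t)=F(t)x(t)$ for a bounded measurable matrix function $F(\cdot)$.

Let $\Gamma(t)$ be the solution set of the finite-dimensional problem at time $t$, and put $u^*=P_\Gamma0$.

**Definition 2.1.** The problem satisfies a *linear error bound* if on each bounded subset of $H_0$ there is a constant $K$ such that

$$\operatorname{dist}(x,\Gamma)\le K\sum_{j=0}^1\|F_jx-P_{C_j}(F_jx-B_jF_jx)\|. \tag{2.1}$$

It has *gradient costs* if $B_j=\nabla f_j$ for convex functions $f_j:H_j\to\mathbb R$. The operator $F$ is *uniformly surjective* if $\|F^*v\|\ge c\|v\|$ for some $c>0$ and all $v\in H_1$.

Route costs obtained by summing nondecreasing Lipschitz link costs are gradient costs [3].

**Lemma 2.1.** *The projections $P_{C_j}$ act pointwise, and $u^*(t)=P_{\Gamma(t)}0$ for almost every $t$.*

*Proof.* Let $Q(\cdot)$ be measurable, with closed convex values and an $L^2$ selection $u$. For $x\in L^2$, the function $P_{Q(t)}x(t)$ is measurable [11, Chapter 14]. It lies in $L^2$ because $|P_{Q(t)}x(t)-u(t)|\le|x(t)-u(t)|$. Hence it is the nearest $L^2$ selection to $x$.

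Taking $Q=C_j$ proves the first claim. Since (1.1) is equivalent to $F_ju=P_{C_j}(F_ju-B_jF_ju)$, the set $\Gamma$ consists of the $L^2$ selections of $\Gamma(\cdot)$. The sets $\Gamma(t)$ are closed and convex, and they depend measurably on $t$ as zero sets of a Carathéodory function. Now take $Q=\Gamma(\cdot)$ and $x=0$. ∎

**Lemma 2.2** (see [7]). *If $C$ is nonempty, closed and convex and $\lambda>0$, then for all $y,b$,*

$$\min\{1,\lambda\}\,|y-P_C(y-b)|\le|y-P_C(y-\lambda b)|.$$

**Lemma 2.3** (see [14]). *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\alpha_k)a_k+\alpha_kd_k+\epsilon_k$. If $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$, $\limsup d_k\le0$ and $\sum|\epsilon_k|<\infty$, then $a_k\to0$.*

**Lemma 2.4.** *In any Hilbert space, let $w=(1-\alpha)x+e$ with $0<\alpha<1$. Then for every $u$,*

$$\|w-u\|^2\le(1-\alpha)\|x-u\|^2+4\alpha\langle u,u-w\rangle_++4\|e\|^2/\alpha .$$

*Proof.* The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives

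$$\|w-u\|^2\le(1-\alpha)^2\|x-u\|^2+2\alpha\langle u,u-w\rangle+2\langle e,w-u\rangle .$$

Bound the last term by $2\|e\|^2/\alpha+\frac\alpha2\|w-u\|^2$, rearrange, and divide by $1-\alpha/2$. ∎

## 3. Main Results

### 3.1. The Algorithm

The first assumption restates the conditions of [9]. The second fixes the rates of decay.

**Assumption 3.1.** The control parameters satisfy:

(C1) $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$.

(C2) $\eta_k>0$, $\eta_k/\alpha_k\to0$, and $\tau_k\ge0$ is bounded.

(C3) $\phi_k$ stays in a compact subinterval of $(0,1)$, and $\xi_0,\xi_1>0$ with $\xi_0+\xi_1=1$.

(C4) $\tilde a_{j,k}$, $\tilde b_{j,k}$, $\tilde c_{j,k}$ converge from above to limits in $(0,1)$, $(0,2)$, $(0,1)$, respectively.

(C5) $\lambda_{j,1}=\lambda_1>0$, $\rho_{j,k}\ge0$ and $\sum_k\rho_{j,k}<\infty$.

**Assumption 3.2.** For some $p\in(0,1]$, the sequence $k^p\alpha_k$ is bounded and bounded away from zero. Moreover, $\eta_k=O(k^{-p'})$ for some $p'>(1+p)/2$.

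In particular, $\sum\eta_k^2/\alpha_k<\infty$ and $\sup_k k\eta_k^2/\alpha_k<\infty$. Define the relaxation parameters

$$\kappa_{j,k}=\phi_k\,\xi_j\,\tilde b_{j,k}\,\tilde c_{j,k}.$$

**Algorithm 3.1** (see [9]). Given $x^0,x^1\in H_0$, repeat the following for $k\ge1$.

**Step 1.** Set $w^k=(1-\alpha_k)x^k+\theta_k(x^k-x^{k-1})$, where

$$\theta_k=\min\{\tau_k,\ \eta_k/\|x^k-x^{k-1}\|\}. \tag{3.1}$$

**Step 2.** For $j=0,1$, set

$$y_j^k=P_{C_j}(F_jw^k-\lambda_{j,k}B_jF_jw^k),\qquad r_j^k=F_jw^k-y_j^k,$$

$$v_j^k=r_j^k-\lambda_{j,k}(B_jF_jw^k-B_jy_j^k),$$

$$\lambda_{j,k+1}=\min\Big\{\lambda_{j,k}+\rho_{j,k},\ \frac{\tilde a_{j,k}\|r_j^k\|}{\|B_jF_jw^k-B_jy_j^k\|}\Big\}. \tag{3.2}$$

**Step 3.** Set

$$x^{k+1}=w^k-\sum_{j=0}^1h_{j,k}F_j^*v_j^k,\qquad h_{j,k}=\kappa_{j,k}\frac{\langle r_j^k,v_j^k\rangle}{\|F_j^*v_j^k\|^2}. \tag{3.3}$$

A quotient with zero denominator means $+\infty$ in (3.1) and (3.2). If $F_j^*v_j^k=0$, the value of $h_{j,k}$ does not affect the iterates, and we take $h_{j,k}=1$.

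**Remark 3.1.** Formula (3.3) merges Steps 3–5 of [9]. In the notation used there, $h_{j,k}=\phi_k\xi_j\beta_{j,k}\gamma_{j,k}$ whenever $F_j^*v_j^k\neq0$.

**Theorem 3.1** (see [9, Theorem 3.2 and Remark 3.4]). *Under Assumption 3.1, $\|x^k-u^*\|\to0$, and each sequence $\{\lambda_{j,k}\}$ has a finite positive limit.*

### 3.2. Convergence Analysis

Assumptions 3.1 and 3.2 are in force from now on. Pointwise convergence will follow from the summability of

$$E_k=\sum_{j=0}^1h_{j,k}\|r_j^k\|^2 .$$

The characterization of the projection gives

$$v_j^k\in\lambda_{j,k}\big(B_jy_j^k+N_{C_j}(y_j^k)\big), \tag{3.4}$$

where $N_{C_j}$ is the normal cone. By monotonicity,

$$\langle v_j^k,\;y_j^k-F_ju^*\rangle\ge0. \tag{3.5}$$

By Lemma 2.1, (3.5) also holds at almost every instant.

**Lemma 3.1.** *There are $c_0,h_*>0$ and $k_0$ such that, for $k\ge k_0$,*

$$\|v_j^k\|\le2\|r_j^k\|,\qquad h_{j,k}\ge h_*,\qquad\|x^{k+1}-w^k\|^2\le4E_k,$$

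*and, for every $u\in H_0$,*

$$\begin{aligned}\|x^{k+1}-u\|^2\le{}&(1-\alpha_k)\|x^k-u\|^2+4\alpha_k\langle u,u-w^k\rangle_++4\eta_k^2/\alpha_k\\&-c_0E_k-2\sum_jh_{j,k}\langle v_j^k,y_j^k-F_ju\rangle .\end{aligned} \tag{3.6}$$

*If $F$ is uniformly surjective, the $h_{j,k}$ are also bounded above.*

*Proof.* By (3.2), (C4) and Theorem 3.1, there is $\mu<1$ with $\|v_j^k-r_j^k\|\le\mu\|r_j^k\|$ for large $k$. Thus

$$\langle r_j^k,v_j^k\rangle\ge(1-\mu)\|r_j^k\|^2,\qquad(1-\mu)\|r_j^k\|\le\|v_j^k\|\le2\|r_j^k\|.$$

The bounds on $h_{j,k}$ follow. By (3.5), $\langle F_j^*v_j^k,w^k-u^*\rangle\ge\langle r_j^k,v_j^k\rangle$, so $F_j^*v_j^k=0$ forces $r_j^k=v_j^k=0$.

There is $\nu<2$ with $\kappa_{j,k}/\xi_j\le\nu$ for large $k$. Convexity of the squared norm gives

$$\|x^{k+1}-w^k\|^2\le\sum_j\frac{h_{j,k}^2}{\xi_j}\|F_j^*v_j^k\|^2\le\nu\sum_jh_{j,k}\langle r_j^k,v_j^k\rangle\le4E_k .$$

Insert the middle bound into the identity

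$$\|x^{k+1}-u\|^2=\|w^k-u\|^2-2\sum_jh_{j,k}\langle v_j^k,\;r_j^k+y_j^k-F_ju\rangle+\|x^{k+1}-w^k\|^2. \tag{3.7}$$

Lemma 2.4 and (3.1) then yield (3.6) with $c_0=(2-\nu)(1-\mu)$. ∎

**Lemma 3.2.** *If $\sum_{k\ge k_0} E_k<\infty$, then $x^k(t)\to u^*(t)$ for almost every $t$.*

*Proof.* Put $e^k=\theta_k(x^k-x^{k-1})$, so that $\|e^k\|\le\eta_k$. By Lemma 3.1 and Tonelli's theorem, the numbers

$$\epsilon_k(t)=\sum_jh_{j,k}|r_j^k(t)|^2+|x^{k+1}(t)-w^k(t)|^2+|e^k(t)|^2/\alpha_k$$

are summable for almost every $t$. Fix such a $t$ at which Lemma 2.1 and all the inequalities (3.5) hold, and omit $t$ from the notation.

We have $|v_j^k|\le(1+\lambda_{j,k}L)|r_j^k|$. Put $a_k=|x^k-u^*|^2$. The pointwise versions of (3.5), (3.7) and Lemma 2.4 give, for some constant $K$,

$$a_{k+1}\le(1-\alpha_k)a_k+4\alpha_k\langle u^*,u^*-w^k\rangle_++K\epsilon_k. \tag{3.8}$$

Since $|w^k-u^*|\le\sqrt{a_k}+|u^*|+|e^k|$ and $e^k\to0$, Young's inequality yields

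$$a_{k+1}\le(1-\alpha_k/2)a_k+K'\alpha_k+K\epsilon_k$$

for some $K'$. Hence $\{x^k\}$ and $\{w^k\}$ are bounded at time $t$.

Because $h_{j,k}\ge h_*$, we have $r_j^k\to0$. As $\lambda_{j,k}$ has a positive limit, every cluster point of $\{w^k\}$ lies in $\Gamma(t)$. Since $u^*=P_{\Gamma(t)}0$, it follows that $\langle u^*,u^*-w^k\rangle_+\to0$. Apply Lemma 2.3 to (3.8). ∎

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, suppose that either*

(a) *$p>1/2$ and the problem satisfies a linear error bound, or*

(b) *$p=1$, the problem has gradient costs, and $F$ is uniformly surjective.*

*Then, for all starting points, $x^k(t)\to u^*(t)$ for almost every $t$.*

*Proof.* By Lemma 3.2, it suffices to show that $\sum E_k<\infty$. Below, $k$ is large and $K$ denotes constants independent of $k$.

(a) The sequence $\{w^k\}$ is bounded by Theorem 3.1. The projection inequality for $u^*=P_\Gamma0$, together with (2.1) and Lemma 2.2, gives

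$$\langle u^*,u^*-w^k\rangle\le\langle u^*,P_\Gamma w^k-w^k\rangle\le K\sqrt{E_k}.$$

Therefore (3.5), (3.6) and Young's inequality imply

$$\|x^{k+1}-u^*\|^2\le\|x^k-u^*\|^2-\tfrac{c_0}2E_k+K\alpha_k^2+4\eta_k^2/\alpha_k .$$

Summing over $k$ proves the claim.

(b) We compare the iterates with a Tikhonov path, a standard device for regularized gradient dynamics (see [1]). Let $G_j=f_j-\min_{C_j}f_j$ on $C_j$, and $G_j=+\infty$ elsewhere. Define

$$D(u)=\sum_{j=0}^1\min_{q\in H_j}\big\{G_j(q)+\|F_ju-q\|^2\big\}.$$

This function is convex, continuous and nonnegative, and $D(u^*)=0$.

Fix $u$, and let $q_j$ attain the two minima. By (3.4), $v_j^k\in\lambda_{j,k}\partial G_j(y_j^k)$. Hence

$$\begin{aligned}-2\langle v_j^k,y_j^k-F_ju\rangle&\le2\lambda_{j,k}\big(G_j(q_j)-G_j(y_j^k)\big)+4\|r_j^k\|\,\|q_j-F_ju\|\\&\le-2\lambda_{j,k}G_j(y_j^k)+\tfrac{c_0}2\|r_j^k\|^2+KD(u).\end{aligned}$$

Also $D(w^k)\le\sum_j\big(G_j(y_j^k)+\|r_j^k\|^2\big)$. The numbers $h_{j,k}$ and $\lambda_{j,k}$ are bounded above and away from zero. So (3.6) gives, for some $c_1>0$ independent of $u$,

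$$\begin{aligned}\|x^{k+1}-u\|^2\le{}&(1-\alpha_k)\|x^k-u\|^2+4\alpha_k\langle u,u-w^k\rangle_+-c_1D(w^k)\\&-\tfrac{c_0}4E_k+KD(u)+4\eta_k^2/\alpha_k .\end{aligned} \tag{3.9}$$

Choose $\gamma>0$ with $2\gamma k\alpha_k\le c_1$ for all $k$. Let $u_k$ minimize $\|u\|^2+\gamma kD(u)$, and let $m_k\le\|u^*\|^2$ be the minimum. Then $-2u_k/(\gamma k)\in\partial D(u_k)$, and so

$$4\alpha_k\langle u_k,u_k-w^k\rangle_+\le2\gamma k\alpha_kD(w^k)\le c_1D(w^k).$$

Take $u=u_k$ in (3.9) and use $(1-\alpha)\|a+b\|^2\le\|a\|^2+\|b\|^2/\alpha$. This gives

$$\|x^{k+1}-u_k\|^2\le\|x^k-u_{k-1}\|^2-\tfrac{c_0}4E_k+KD(u_k)+\frac{\|u_k-u_{k-1}\|^2+4\eta_k^2}{\alpha_k}. \tag{3.10}$$

Since $m_k-m_{k-1}\ge\gamma D(u_k)$, we have $\sum D(u_k)<\infty$. Monotonicity of $\partial D$ gives $\langle(k-1)u_k-ku_{k-1},\,u_k-u_{k-1}\rangle\le0$, that is,

$$(2k-1)\|u_k-u_{k-1}\|^2\le\|u_k\|^2-\|u_{k-1}\|^2 .$$

As $\|u_k\|\le\|u^*\|$ and $1/\alpha_k=O(k)$, the last term of (3.10) is also summable. Thus $\sum E_k<\infty$. ∎

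## 4. Application to Traffic Networks

We now show that neither range of $p$ in Theorem 3.2 can be enlarged. In this section $p<1$, and the total relaxation is uniformly below one:

$$\bar\kappa:=\sup_k(\kappa_{0,k}+\kappa_{1,k})<1. \tag{4.1}$$

The construction works as follows. The anchor violates the demand constraint at every iteration. This violation dominates the quotient in (3.3) and keeps $h_{1,k}$ large. The large step is unstable for the choice between two routes, and we use the instability to reroute the traffic on a moving set of instants of measure $1/(2k)$. These sets are too small to lower the step, but they cover every instant infinitely often.

Put $\bar\alpha=\sup_k\alpha_k<1$ and $\kappa_*=\inf_{j,k}\kappa_{j,k}>0$. We shall choose first a small $\delta\in(0,1/2)$ with $(1-\delta)^2\ge\bar\kappa$, then a small $\sigma\in(0,1)$, and then a large $N$. The letter $K$ now denotes constants that depend only on the control parameters.

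### 4.1. The Two Cities

Every origin–destination pair below is served by its own two parallel links. We describe their flows $f,f'$ by the *total* $(f+f')/(\sqrt2N)$ and the *imbalance* $(f-f')/(\sqrt2N)$, and we transform costs in the same way. This is an orthogonal change of variables followed by a scaling. It leaves Algorithm 3.1 unchanged, except that $\eta_k$ becomes $\eta_k/N$.

**The first city** has two pairs, with demands $\sqrt2N$ and $4\sqrt2N$. All four links cost $1$, and each can carry the whole demand of its pair. Let $(s,\zeta)$ and $(s',z)$ be the totals and imbalances of the two pairs. Writing $x=(s,z,\zeta,s')$, we have

$$C_0(t)=\{s=1,\ |\zeta|\le1,\ s'=4,\ |z|\le4\}.$$

Every feasible flow is an equilibrium.

**The second city** has one pair, with demand $\sqrt2N\sigma$. Its first link costs $1+\sqrt2N\sigma^4$ and can carry the whole demand. Its second link costs $1$ and can carry half of it. Thus $C_1(t)=\{\sigma\}\times[0,\sigma]$. For a vector $y$ with imbalance $d$,

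$$P_{C_1(t)}(y-\lambda B_1y)=\big(\sigma,\ P_{[0,\sigma]}(d-\lambda\sigma^4)\big). \tag{4.2}$$

The unique equilibrium is $y^*=(\sigma,0)$. The opposite vertex $y^\dagger=(\sigma,\sigma)$ puts all the traffic on the expensive link.

**The transfer operator** is

$$F(t)x=\big(\sigma\langle n(t),(s,z)\rangle,\ \zeta\big),\qquad n(t)=(1-\omega(t),\ \omega(t)),$$

where

$$\omega(t)=0\ \text{ if }p\le\tfrac12,\qquad\omega(t)=\delta t^m\ \text{ if }\tfrac12<p<1,\qquad m=\Big\lceil\frac{p}{2(1-p)}\Big\rceil . \tag{4.3}$$

Since $1-\delta\le|n(t)|\le1$, the operator $F$ is uniformly surjective. The costs are constant, hence gradients, and $(1,1,0,4)\in\Gamma(t)$ for every $t$. Constancy of the costs also gives $v_j^k=r_j^k$ and $\lambda_1\le\lambda_{j,k}\le K$.

If $\omega=0$, then $\Gamma(t)=C_0(t)\cap\{\zeta=0\}$, so

$$\operatorname{dist}(x,\Gamma(t))\le\operatorname{dist}(x,C_0(t))+|\zeta|.$$

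Moreover,

$$|\zeta-P_{[0,\sigma]}(\zeta-\sigma^4)|\ge\frac{\sigma^4}{\sigma+\sigma^4}\,|\zeta|\qquad\forall\zeta\in\mathbb R .$$

Hence (2.1) holds on all of $H_0$ when $p\le1/2$.

### 4.2. Trajectories with Prescribed Step Sizes

Let $\mathcal K$ be the set of sequences $(\chi_k,\theta_k)_{k\ge1}$ satisfying

$$\frac{\kappa_{1,k}}2\le\chi_k\le\frac{\kappa_{1,k}}{(1-\delta)^2},\qquad0\le\theta_k\le\sigma^2\sqrt{\alpha_k},\qquad\theta_1=0, \tag{4.4}$$

with the product topology. The number $h_k=\chi_k/\sigma^2$ is a candidate for $h_{1,k}$. Note that $\kappa_{0,k}+\chi_k\le1$. To each element of $\mathcal K$ we attach functions $x^k=(s^k,z^k,\zeta^k,s'^k)$ with $x^0=x^1$.

Start from $(s^1,z^1,s'^1)=(1,0,4)$. The last coordinate is defined by

$$s'^{k+1}=(1-\kappa_{0,k})\big[(1-\alpha_k)s'^k+\theta_k(s'^k-s'^{k-1})\big]+4\kappa_{0,k}. \tag{4.5}$$

For the first two, write $\psi^k=(1-s^k,1-z^k)$ and $\mathbf 1=(1,1)$, and define

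$$\begin{aligned}q^k=(X_k,Y_k)&=(1-\alpha_k)\psi^k+\alpha_k\mathbf 1+\theta_k(\psi^k-\psi^{k-1}),\\R_k&=\langle n,q^k\rangle,\\\psi^{k+1}&=q^k-\kappa_{0,k}(X_k,0)-\chi_kR_k\,n .\end{aligned} \tag{4.6}$$

The quantity $R_k$ measures the violation of the demand constraint in the second city.

**Lemma 4.1.** *For sufficiently small $\delta$ there is $c_*>0$ such that, for all sufficiently small $\sigma$ and all elements of $\mathcal K$,*

$$|q^k(t)|\le3\quad\forall t\in[0,1],\qquad\|R_k\|\ge c_*k^{-1/2}\qquad(k\ge1).$$

*The constant $c_*$ does not depend on $\sigma$.*

*Proof.* Fix $t$. Put $\Delta^k=\psi^k-\psi^{k-1}$ and $b_k=\alpha_k+\omega(t)$.

*(i) Boundedness.* The map $q^k\mapsto\psi^{k+1}$ is linear and symmetric, with spectrum in $[0,1]$. Therefore

$$|\psi^{k+1}|^2+|\psi^{k+1}-q^k|^2\le|q^k|^2.$$

With $\mu=(1-\bar\alpha)/4$ and $V_k=|\psi^k|^2+\mu|\Delta^k|^2$, this gives $V_{k+1}\le|q^k|^2+2\mu|q^k-\psi^k|^2$. Omitting the index $k$, we have

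$$|q|^2\le\big(1+\tfrac\alpha2\big)\big[(1-\alpha)|\psi|^2+2\alpha-\alpha(1-\alpha)|\mathbf 1-\psi|^2\big]+\big(1+\tfrac2\alpha\big)\theta^2|\Delta|^2,$$

$$|q-\psi|^2\le2\alpha^2|\mathbf 1-\psi|^2+2\theta^2|\Delta|^2 .$$

Now $4\mu\alpha^2\le\alpha(1-\alpha)$ and $\theta^2\le\sigma^4\alpha$. If $8\sigma^4\le\mu$, we obtain

$$V_{k+1}\le|q|^2+2\mu|q-\psi|^2\le\big(1-\tfrac\alpha2\big)|\psi|^2+3\alpha+4\sigma^4|\Delta|^2\le\big(1-\tfrac\alpha2\big)V_k+3\alpha .$$

Since $V_1=1$, induction gives $V_k\le6$ and $|q^k|^2\le6$.

*(ii) The first coordinate.* By (4.6),

$$\psi_1^{l+1}=\big(1-\kappa_{0,l}-\chi_l(1-\omega)^2\big)X_l-\chi_l(1-\omega)\omega Y_l .$$

The coefficient of $X_l$ lies in $[0,1-\kappa_*]$, and

$$|X_l|\le(1+2\sigma^2)\max\{|\psi_1^l|,|\psi_1^{l-1}|\}+\alpha_l.$$

Put $\varrho=(1-\kappa_*/2)^{1/2}$. For small $\sigma$ it follows that

$$|\psi_1^{l+1}|\le\varrho^2\max\{|\psi_1^l|,|\psi_1^{l-1}|\}+3b_l .$$

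As $\psi_1^0=\psi_1^1=0$, induction gives $|\psi_1^{l+1}|\le3\sum_{i=1}^l\varrho^{\,l-i}b_i$. Since $\alpha_l\asymp l^{-p}$, we conclude that

$$|\psi_1^l|+|\psi_1^{l-1}|+|X_l|+|R_l|\le Kb_l . \tag{4.7}$$

*(iii) The second coordinate.* Fix $k$, and suppose from now on that $\omega(t)\le\delta k^{-p/2}$. Then $\omega b_l\le K\delta\alpha_l$ for $l\le k$. By (4.6),

$$z^{l+1}=(1-\alpha_l)z^l+\alpha_ld_l,\qquad\alpha_ld_l=\theta_l(z^l-z^{l-1})+\chi_l\omega R_l .$$

We claim that $|z^l|\le1/4$ and $|z^l-z^{l-1}|\le\alpha_{l-1}$ for $l\le k+1$, where $\alpha_0:=1$. This is clear for $l=1$. If it holds for some $l\le k$, then (4.7) gives $|d_l|\le K(\sigma^2+\delta)$, which is at most $1/4$ for small $\delta$ and $\sigma$. The claim follows for $l+1$. In particular,

$$Y_l=1-(1-\alpha_l)z^l-\theta_l(z^l-z^{l-1})\ge\tfrac12\qquad(l\le k).$$

*(iv) The lower bound.* Since $\langle n,\mathbf 1\rangle=1$, (4.6) gives

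$$R_{l+1}=(1-\alpha_{l+1})\big[(1-\kappa_{0,l}-\chi_l|n|^2)R_l+\kappa_{0,l}\omega Y_l\big]+\alpha_{l+1}+\theta_{l+1}\langle n,\Delta^{l+1}\rangle .$$

By (ii) and (iii), the last term is at most $K\sigma^2b_{l+1}$ in absolute value for $l<k$. Put $c_2=(1-\bar\alpha)\kappa_*/4$. We have $R_1=(1-\alpha_1)\omega+\alpha_1\ge c_2b_1$. If $l<k$ and $R_l\ge0$, then for small $\sigma$,

$$R_{l+1}\ge(2c_2-K\sigma^2)b_{l+1}\ge c_2b_{l+1}.$$

Hence $R_k(t)\ge c_2(\alpha_k+\omega(t))$ whenever $\omega(t)\le\delta k^{-p/2}$.

If $p\le1/2$, this holds for every $t$, and $\|R_k\|\ge c_2\alpha_k\ge c_*k^{-1/2}$. If $p>1/2$, it holds for $t\le k^{-p/(2m)}$, and

$$\|R_k\|^2\ge c_2^2\delta^2\int_0^{k^{-p/(2m)}}t^{2m}\,dt=\frac{c_2^2\delta^2}{2m+1}\,k^{-p(2m+1)/(2m)} .$$

By (4.3), $p(2m+1)/(2m)\le1$. ∎

It remains to define $\zeta^k$. Put $T_k=\sum_{l=1}^k1/(2l)$ with $T_0=0$, and let

$$A_k=[0,1]\cap\big([T_{k-1},T_k)+\mathbb Z\big).$$

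The set $A_k$ has measure $1/(2k)$ and is disjoint from $A_{k+1}$. Since $T_k\to\infty$, every $t\in[0,1]$ belongs to infinitely many $A_k$. Let $\varepsilon_k$ be the indicator function of $A_k$.

We obtain an orbit with this prescribed itinerary by a contraction argument in sequence space, in the spirit of the anti-integrable limit of Aubry and Abramovici [2].

**Lemma 4.2.** *For sufficiently small $\sigma$, each element of $\mathcal K$ determines bounded Borel functions $Z^0=Z^1,Z^2,\dots$ and $W^1,W^2,\dots$ satisfying*

$$W^k=(1-\alpha_k)Z^k+\theta_k(Z^k-Z^{k-1}),\qquad Z^{k+1}=W^k-h_k(W^k-\varepsilon_k). \tag{4.8}$$

*They have the following properties.*

(i) *$|Z^k-\varepsilon_k/(1-\alpha_k)|\le K\sigma^2\le1/4$ everywhere.*

(ii) *$|\sigma W^k|\le1$ and $P_{[0,\sigma]}(\sigma W^k-\lambda_{1,k}\sigma^4)=\sigma\varepsilon_k$ everywhere.*

(iii) *$\|W^k-\varepsilon_k\|\le K\sigma^2k^{-1/2}$.*

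(iv) *Each $Z^k$ has bounded variation and depends continuously, in the supremum norm, on the element of $\mathcal K$.*

*Proof.* By (4.4), for small $\sigma$,

$$\sigma^2\le(h_k-1)^{-1}\le K\sigma^2 . \tag{4.9}$$

Eliminating $W^k$ turns (4.8) into

$$(1-\alpha_k+\theta_k)Z^k=\theta_kZ^{k-1}-\frac{Z^{k+1}}{h_k-1}+\frac{h_k}{h_k-1}\,\varepsilon_k,\qquad k\ge1.$$

Here $Z^0$ does not occur, because $\theta_1=0$. Divide by $1-\alpha_k+\theta_k\ge1-\bar\alpha$. The system takes the form $Z=MZ+(\beta_k\varepsilon_k)_k$, where $|\beta_k-(1-\alpha_k)^{-1}|\le K\sigma^2$. The matrix $M$ is tridiagonal and independent of $t$, and its norm on $\ell^\infty$ is at most $K\sigma^2\le1/2$.

The Neumann series gives a solution satisfying (i). Since $(M^i)_{kl}=0$ for $i<|k-l|$, this solution has the form

$$Z^k=\sum_{l\ge1}G_{kl}\,\varepsilon_l,\qquad|G_{kl}|\le K2^{-|k-l|}. \tag{4.10}$$

Each $G_{kl}$ is a uniform limit of continuous functions on $\mathcal K$, and each $\varepsilon_l$ has variation at most $2$. This proves (iv).

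Since $\|\varepsilon_l\|=(2l)^{-1/2}$, (4.10) gives $\|Z^k\|\le Kk^{-1/2}$. Assertion (iii) now follows from (4.9) and the identity

$$W^k-\varepsilon_k=\frac{\varepsilon_k-Z^{k+1}}{h_k-1}. \tag{4.11}$$

This identity also gives $|W^k|\le K$, so $|\sigma W^k|\le1$ for small $\sigma$.

If $t\notin A_k$, we use $Z^{k+1}(t)\ge-K\sigma^2$ in (4.11) to get $W^k(t)\le K\sigma^4$. For small $\sigma$,

$$\sigma W^k(t)-\lambda_{1,k}\sigma^4\le K\sigma^5-\lambda_1\sigma^4\le0 .$$

If $t\in A_k$, then $t\notin A_{k+1}$ and $Z^{k+1}(t)\le1/4$. Hence $W^k(t)\ge1+\sigma^2/2$, and for small $\sigma$,

$$\sigma W^k(t)-\lambda_{1,k}\sigma^4\ge\sigma+\sigma^3/2-K\sigma^4\ge\sigma .$$

This proves (ii). ∎

We complete the definition of $x^k$ by setting $\zeta^k=\sigma Z^k$.

### 4.3. Divergence at Every Instant

**Theorem 4.1.** *Let the control parameters satisfy Assumptions 3.1 and 3.2 with $p<1$, together with (4.1). For suitable $\delta,\sigma,N$, the network of Section 4.1 has a starting flow $x^0=x^1\in C_0$ of bounded variation for which Algorithm 3.1 produces*

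$$y_1^k(t)=\begin{cases}y^\dagger,&t\in A_k,\\y^*,&t\notin A_k,\end{cases}\qquad k\ge1. \tag{4.12}$$

*The sequence $\{x^k(t)\}$ diverges for every $t\in[0,1]$, although $\|x^k-u^*\|\to0$. The network has constant costs, demands and capacities, and $F$ is polynomial in $t$ and uniformly surjective. If $p\le1/2$, then $F$ is constant and a linear error bound holds.*

*Proof.* Take an element of $\mathcal K$ and its sequence $\{x^k\}$. Form $w^k$ with the prescribed $\theta_k$, and apply Step 2 to it.

By Lemmas 4.1 and 4.2(ii), the coordinates $z$ and $\zeta$ of $w^k$ lie in $[-4,4]$ and $[-1,1]$, respectively. Together with (4.2) and Lemma 4.2(ii), this gives (4.12) and

$$r_0^k=(-X_k,\ 0,\ 0,\ w^k_{s'}-4),\qquad r_1^k=(-\sigma R_k,\ g_k),\qquad F^*r_1^k=(-\sigma^2R_kn,\ g_k,\ 0),$$

where $w^k_{s'}$ is the last coordinate of $w^k$ and $g_k=\sigma(W^k-\varepsilon_k)$. Therefore (4.5), (4.6) and (4.8) say exactly that

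$$x^{k+1}=w^k-\kappa_{0,k}r_0^k-h_kF^*r_1^k . \tag{4.13}$$

Since $v_0^k=r_0^k$, the rule (3.3) gives $h_{0,k}v_0^k=\kappa_{0,k}r_0^k$. It remains to make $h_k$ and $\theta_k$ agree with the values selected by the algorithm.

The rule (3.3) selects $h_{1,k}=\chi_k'/\sigma^2$, where

$$\chi_k'=\kappa_{1,k}\,\frac{\sigma^4\|R_k\|^2+\sigma^2\|g_k\|^2}{\sigma^4\|R_kn\|^2+\|g_k\|^2}.$$

The denominator is positive by Lemma 4.1. As $|n|\ge1-\delta$ and $\sigma<1$, we have $\chi_k'\le\kappa_{1,k}/(1-\delta)^2$. For small $\sigma$, Lemmas 4.2(iii) and 4.1 give

$$\|g_k\|\le K\sigma^3k^{-1/2}\le\sigma^2\|R_k\|\qquad\forall k\ge1 .$$

Since $|n|\le1$, this implies $\chi_k'\ge\kappa_{1,k}/2$. We now fix $\sigma$, also small enough that $|\sigma Z^1|\le1$.

For $k\ge2$, the rule (3.1) selects

$$\theta_k'=\min\Big\{\tau_k,\ \frac{\eta_k}{N\|x^k-x^{k-1}\|}\Big\}.$$

Put $\theta_1'=0$; the first inertial coefficient is immaterial because $x^0=x^1$. By Lemma 4.2(i), $Z^k-Z^{k-1}\ge1/2$ on $A_k$ for $k\geq 2$. Hence $\|x^k-x^{k-1}\|\ge\sigma(8k)^{-1/2}$. Assumption 3.2 allows us to choose

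$$N\ge\sigma^{-3}\sup_k\eta_k\sqrt{8k/\alpha_k},$$

and then $0\le\theta_k'\le\sigma^2\sqrt{\alpha_k}$.

Thus $(\chi,\theta)\mapsto(\chi',\theta')$ maps $\mathcal K$ into itself. This map is continuous. Indeed, each function defined by (4.5) and (4.6) is a polynomial in finitely many $\chi_l,\theta_l$ with coefficients bounded in $t$. Each $Z^k$ is continuous on $\mathcal K$ by Lemma 4.2(iv), and no denominator vanishes.

The set $\mathcal K$ is a countable product of compact intervals, so the Schauder–Tychonoff theorem provides a fixed point. At this point, (4.13) and induction on $k$ show that $\{x^k\}$ is the sequence generated by Algorithm 3.1 from

$$x^0=x^1=(1,\ 0,\ \sigma Z^1,\ 4)\in C_0 .$$

This starting flow has bounded variation by Lemma 4.2(iv).

Finally, every $t$ lies in $A_k$ for infinitely many $k$. For each such $k$, Lemma 4.2(i) gives $\zeta^k(t)\ge3\sigma/4$ and $\zeta^{k+1}(t)\le\sigma/4$. Hence $\{x^k(t)\}$ diverges. Convergence in norm follows from Theorem 3.1, and the properties of the data were checked in Section 4.1. ∎

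Theorems 3.2 and 4.1 together give the two thresholds.

**Corollary 4.1.** *Fix control parameters satisfying Assumptions 3.1 and 3.2, with any $p\in(0,1]$, and (4.1). Then Algorithm 3.1 converges almost everywhere from all starting points*

(i) *on every problem with a linear error bound if and only if $p>1/2$;*

(ii) *on every problem with gradient costs and uniformly surjective $F$ if and only if $p=1$.*

## 5. Illustrations

The default parameters of [9] include $\xi_j=1/2$ and

$$\eta_k=(5k+1)^{-1.01},\quad\phi_k=\frac{k+1}{2k+3},\quad\tilde b_{j,k}=1.96+\frac3{(2k+1)^3},\quad\tilde c_{j,k}=0.95+\frac5{(2k+1)^5}.$$

The condition on $\eta_k$ in Assumption 3.2 holds for every $p\le1$. The sum $\kappa_{0,k}+\kappa_{1,k}$ is less than $0.81$ for $k=1$, and at most $\frac12\cdot1.984\cdot0.9516<0.95$ for $k\ge2$. Hence (4.1) holds.

**Example 5.1.** The classical weight $\alpha_k=1/(k+1)$ has $p=1$. The iterates therefore converge at almost every instant on every solvable two-city problem with nondecreasing Lipschitz link costs and uniformly surjective $F$. No strict monotonicity or error bound is needed.

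**Example 5.2.** The two-phase weight of [9, Proposition 3.1] is

$$\alpha_k=(k+c)^{-p(k)},\qquad p(k)=p_1+\frac{p_2-p_1}{1+e^{-(k-K_0)/\sigma_0}},$$

with $0<p_1\le p_2<1$ and $c,\sigma_0>0$. Since $p(k)\to p_2$ exponentially fast, $k^{p_2}\alpha_k\to1$. With the other parameters at their default values, Theorem 4.1 therefore applies to every two-phase weight.

The value $p_2=3/4$ used in the experiments of [9] lies between the two thresholds. It guarantees almost everywhere convergence under a linear error bound, but permits divergence at every instant without one.

## 6. Conclusion

For time-dependent problems, the strong convergence theorem of [9] cannot in general be improved to convergence at even one instant. The failure occurs on parallel-link networks with constant costs and is caused by sharing one self-adaptive step across the horizon. Under Assumption 3.2 and (4.1), the exponents that exclude it are exactly $p>1/2$ for problems with a linear error bound, and exactly $p=1$ for gradient costs with uniformly surjective transfer.

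Our starting flow is specially constructed, and we make no claim about typical starting flows. We also leave open the case $p=1$ for problems that satisfy neither hypothesis of Theorem 3.2.
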